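# How much convexification is needed in the maximum principle with geometric mixed constraints: a sharp bound in the normal case

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We consider optimal control problems with a mixed constraint $R(x,u,t)\in C$, where $R$ is smooth in $(x,u)$ and $C$ is an arbitrary closed set. Under a properness condition, Arutyunov, Karamzin, Pereira and Silva obtained a maximum principle whose multiplier lies in the convex hull of the limiting normal cone to $C$. We determine how many normals are needed in the normal case. We assume an error bound along the optimal process and a Lipschitz property in a tube; both follow from regularity in a tube about that process. Let $d=\operatorname{rank}(R_x,R_u)-\operatorname{rank}R_u$. Then either abnormal multipliers exist, or there are normal multipliers that use at most $\max\{1,d\}$ limiting normals. The bound is attained for every $d$. In particular, if the state is scalar or $R_u$ has corank at most one, the normal case needs no convexification, whatever the closed set $C$. In the abnormal case we obtain only the bound $d+1$. In both cases properness is not required, and one set of multipliers gives the maximum condition over all regular controls.*

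**Key words:** *Optimal Control, Mixed Constraints, Limiting Normal Cone, Carathéodory Number*

## 1. Problem statement and basic definitions

The object of this paper is the problem

$$\begin{cases}\varphi(p)+\int_{t_1}^{t_2}f_0(x,u,t)\,dt\to\min,\\ \dot x=f(x,u,t),\quad t\in T=[t_1,t_2],\\ R(x,u,t)\in C,\\ p=(x(t_1),x(t_2))\in K.\end{cases}\tag{1}$$

The interval is fixed, $x\in\mathbb R^n$, and the controls belong to $L^\infty(T;\mathbb R^m)$. The sets $C\subset\mathbb R^r$ and $K\subset\mathbb R^{2n}$ are closed, and $\varphi$ is locally Lipschitz. As in [1], the maps $f,f_0,R$ are measurable in $t$ and continuously differentiable in $(x,u)$. On bounded sets, these maps and their derivatives are bounded, and their continuity in $(x,u)$ is uniform in $t$. We fix a solution $(x^*,u^*)$ of (1).

Subscripts $x,u$ denote partial derivatives, and omitted arguments are taken along the solution. We write $N$ for the limiting normal cone, and $\hat\partial$, $\partial$ for the Fréchet and limiting subdifferentials [3]. The set of convex combinations of at most $k$ points of $X$ is $\operatorname{conv}_kX$. Put

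$$U(x,t)=\{u:R(x,u,t)\in C\},\qquad S(t)=\{(x,u):R(x,u,t)\in C\}.$$

**Definition 1** ([1]) *A point $u\in U(x,t)$ is regular with modulus $\varepsilon>0$ if $|yR_u(x,u,t)|\ge\varepsilon|y|$ for all $y\in N_C(R(x,u,t))$. Such points form the set $U^\varepsilon_{\rm reg}(x,t)$, and $U_{\rm reg}=\bigcup_{\varepsilon>0}U^\varepsilon_{\rm reg}$. Weak regularity means that $u^*(t)\in U^{\varepsilon_0}_{\rm reg}(t)$ for some $\varepsilon_0>0$ and a.a. $t$.*

**Definition 2** *Let $k\ge1$. A closed set $S\subset\mathbb R^n\times\mathbb R^m$ is $k$-Aubin at a point $(\bar x,\bar u)\in S$ if*

$$(x,u)\in S,\ \ |x-\bar x|,|x'-\bar x|,|u-\bar u|\le 1/k\ \Longrightarrow\ \exists u':\ (x',u')\in S,\ |u'-u|\le k|x'-x|.\tag{2}$$

*The set of $u\in U(t)$ such that $S(t)$ is $k$-Aubin at $(x^*(t),u)$ for some $k$ is denoted by $U_{\rm Lip}(t)$.*

We use two assumptions.

**Condition E)** There is $\kappa\ge1$ such that, for a.a. $t$,

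$$\operatorname{dist}(u,U(x,t))\le\kappa\operatorname{dist}(R(x,u,t),C)\tag{3}$$

in a neighbourhood of $(x^*(t),u^*(t))$. The neighbourhood may depend on $t$.

**Condition A)** There are a number $k_0$ and a measurable closed-valued map $S_0(t)\subset S(t)$ which is $k_0$-Aubin at $(x^*(t),u^*(t))$ for a.a. $t$.

By the coderivative criterion for metric regularity [3, Ch. 9], (3) holds near a regular point of modulus $\varepsilon$ with any $\kappa>1/\varepsilon$. Hence weak regularity implies E), and $U_{\rm reg}(t)\subset U_{\rm Lip}(t)$.

Condition A) holds if $R$ does not depend on $x$. It also holds if all feasible points in a tube about $(x^*,u^*)$ are regular with a common modulus, since this gives the bounded slope condition of [4, §3.5]. Only a subset $S_0(t)$ is required, so one may first add a constraint $|u-u^*(t)|\le\alpha(t)$, as is done in [1].

**Note 1** Condition A) is not listed in [1], but some uniformity in $x$ is necessary there too. Minimize $x(0)$ on $[0,1]$ subject to $\dot x=0$ and $x+t\ge0$. Along the solution $x^*=0$ the constraint is inactive for $t>0$. Thus weak regularity holds literally, and $C$ is convex. The adjoint equation and transversality give $\dot\psi=0$, $\psi(0)=\lambda$, $\psi(1)=0$, so all multipliers vanish. We therefore understand the regularity in [1] as holding in a tube.

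**Definition 3** *The defect of the mixed constraint is the dimension $d(t)$ of the space $W(t)=\{yR_x(t):\ yR_u(t)=0\}$. Thus*

$$d(t)=\operatorname{rank}(R_x(t),R_u(t))-\operatorname{rank}R_u(t)\le\min\{n,\ r-\operatorname{rank}R_u(t)\}.$$

## 2. Main results

Let $H(x,u,t,\psi,\lambda)=\langle\psi,f(x,u,t)\rangle-\lambda f_0(x,u,t)$. Given $\lambda$ and $\psi(\cdot)$, put

$$\Lambda(t)=\{y\in N_C(R(t)):\ yR_u(t)=H_u(t),\ |y|\le\kappa|H_u(t)|\}.$$

**Theorem 1 (Maximum Principle)** *Let $(x^*,u^*)$ be optimal in (1), and let Conditions E) and A) hold. Then there exist $\lambda\in\{0,1\}$, an absolutely continuous $\psi:T\to\mathbb R^n$ and $\eta\in L^\infty(T;\mathbb R^r)$ such that*

$$\eta(t)\in\operatorname{conv}_{\nu(t)}\Lambda(t)\ \text{ for a.a. }t,\qquad \nu(t)=\begin{cases}\max\{1,d(t)\},&\lambda=1,\\ d(t)+1,&\lambda=0,\end{cases}\tag{4}$$

$$\dot\psi(t)=-H_x(t)+\eta(t)R_x(t)\quad\text{for a.a. }t,\tag{5}$$

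$$(\psi(t_1),-\psi(t_2))\in\lambda\,\partial\varphi(p^*)+N_K(p^*),\tag{6}$$

$$\max_{u\in\operatorname{cl}U_{\rm Lip}(t)}H(u,t)=H(t)\quad\text{for a.a. }t,\tag{7}$$

$$\lambda+|\psi(t)|>0\quad\forall t\in T.\tag{8}$$

Inclusion (4) contains the conditions $\eta\in\operatorname{conv}N_C$, $H_u=\eta R_u$ and $|\eta|\le\mathrm{const}\,(\lambda+|\psi|)$ of [1].

**Corollary 1** *Under the assumptions of Theorem 1, one can take $\lambda=1$ in each of the following cases:*

*(a) conditions (4)–(8) have no solution with $\lambda=0$;*

*(b) one endpoint is free;*

*(c) for some $L\ge0$, the process remains optimal when the constraint $p\in K$ is replaced by the penalty $L\operatorname{dist}(p,K)$.*

*In these cases $\eta(t)\in N_C(R(t))$ for a.a. $t$ with $d(t)\le1$. This inclusion holds almost everywhere if $n=1$, or if $\operatorname{rank}R_u(t)\ge r-1$ a.e., or if $r\le2$ and weak regularity holds.*

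*Proof.* Case (a) is clear. In case (b), $\lambda=0$ contradicts (6) and (8). In case (c), apply (b) to the penalized problem and use $\partial(\varphi+L\operatorname{dist}(\cdot,K))(p^*)\subset\partial\varphi(p^*)+N_K(p^*)$. Finally, if $r\le2$ and $d(t)=2$, then $R_u(t)=0$, and weak regularity gives $N_C(R(t))=\{0\}$. ∎

The number of normals in the normal case cannot be reduced.

**Theorem 2** *For every $d\ge2$ there is a problem (1) with $n=d$, $r=d+1$, $d(t)\equiv d$ and a free right endpoint, which has the following properties. All feasible points are regular with a common modulus. There is a solution for which, whenever $\lambda\ge0$, $\psi$, $\eta$ satisfy (5), (8) and $H_u=\eta R_u$, the vector $\eta(t)$ is not a sum of fewer than $d$ elements of $N_C(R(t))$, for a.a. $t$.*

Thus, for regular normal problems, $r=3$ is the first dimension in which convexification can be unavoidable.

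**Note 2** The passage from $d+1$ to $d$ normals excludes additional processes for every $d\ge1$. Let $a_0,\dots,a_d$ be the vertices of a simplex in $\mathbb R^d$ with $0$ in its interior. Minimize $\int_0^1w\,dt$ over $u=(v,w)$ subject to $\dot x=v$, $x(0)=0$ and $w\ge\min_i\langle a_i,x\rangle$. For the zero process the only candidate multipliers, up to a factor, are $\lambda=1$, $\psi=0$, $\eta=(0,-1)$. They satisfy (5)–(8) and $\eta\in\operatorname{conv}\Lambda$. All $d+1$ normals $(a_i,-1)$ are needed, so Theorem 1 shows that this process is not optimal.

## 3. Proofs

We use without comment the finite-dimensional subdifferential calculus and the measurable projection and selection theorems [3]. We also use Lyapunov's convexity theorem and Ekeland's principle. Four further facts are needed.

**(F1)** If continuous functions $G_k$ converge to $G$ locally uniformly, then every element of $\hat\partial G(x)$ is a limit of elements of $\hat\partial G_k(x_k)$ with $x_k\to x$ [3].

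**(F2)** Let $G$ be continuous on a Euclidean space, and let $G(x+a)\ge G(x)+\zeta a-\sigma|a|^2-\delta$ for all $a$. Then, at some point, $G$ has a Fréchet subgradient within $4\sqrt{\sigma\delta}$ of $\zeta$. To see this, minimize $G(x+a)-\zeta a+2\sigma|a|^2$.

**(F3)** ([6, Ch. 1]) A Lipschitz function on a Hilbert space has a proximal subgradient at some point. A continuous function that is bounded below on the closed unit ball attains its minimum there after a suitable arbitrarily small linear perturbation.

**(F4)** (Ioffe and Rockafellar [5]) Let $l$ be Lipschitz. Let $\mathcal L(t,z,v)$ be measurable in $t$ and Lipschitz in $(z,v)$ uniformly in $t$, with $\mathcal L(\cdot,0,0)$ integrable. Suppose that $z$ minimizes $l(z(t_1),z(t_2))+\int\mathcal L(t,z,\dot z)\,dt$ over $W^{1,1}$. Then there is an absolutely continuous $\psi$ with $(\psi(t_1),-\psi(t_2))\in\partial l(z(t_1),z(t_2))$ such that, for a.a. $t$,

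$$\dot\psi\in\operatorname{conv}\{\xi:(\xi,\psi)\in\partial\mathcal L(t,z,\dot z)\},\qquad \dot z\in\operatorname*{argmin}_v\,[\mathcal L(t,z,v)-\psi v].$$

### 3.1. Averages of blow-ups

Let $g$ be Lipschitz near $0\in\mathbb R^d$, with $d\ge1$ and $g(0)=0$. A *blow-up* of $g$ is a locally uniform limit of $g(s_k\,\cdot)/s_k$ with $s_k\downarrow0$. By (F1), all Fréchet subgradients of blow-ups lie in $\partial g(0)$. An *averaged blow-up* is an element of the closed convex hull of the set of blow-ups, in the topology of pointwise convergence.

Consider a compact set $\Gamma\subset\mathbb R^d$ with

$$\operatorname{dist}(0,\operatorname{conv}_d\Gamma)\ge\delta>0.\tag{9}$$

For compact $X\subset\Gamma$, the set $\operatorname{conv}X$ either contains the ball $\{|\xi|<\delta\}$ or misses it. Otherwise this ball would contain a boundary point of $\operatorname{conv}X$. Such a point belongs to $\operatorname{conv}_dX$, by Carathéodory's theorem in a supporting hyperplane. We refer to this as the *dichotomy*.

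**Lemma 1** *Assume (9). Let $G:\mathbb R^d\to\mathbb R$ be $\ell$-Lipschitz, with a strict local maximum $G(0)=0$, and let $\hat\partial G(x)\subset\Gamma$ for $|x|<\rho$. Then $G(x)\le-\delta|x|/2$ for $|x|\le\rho':=\delta\rho/(16\ell)$.*

*Proof.* Note that $\delta\le\ell$. For small $\tau>0$ put

$$F(x)=\min_y\,[G(y)+|x-y|^2/(2\tau)].$$

This function is $\ell$-Lipschitz and tends to $G$ uniformly as $\tau\to0$. Hence it has a local maximizer $x_\tau\to0$. The function $F-|\cdot|^2/(2\tau)$ is concave. The superdifferential $\partial^+F(x)$ is the convex hull of the vectors $(x-y)/\tau\in\hat\partial G(y)$, where $y$ runs over the minimizers.

For $|x|<\rho/2$ the dichotomy therefore applies to $\partial^+F(x)$. Call $x$ a *peak* if $\partial^+F(x)$ contains the open $\delta$-ball. In particular, $x_\tau$ is a peak.

Let $J(x)$ maximize the strongly concave function $y\mapsto F(y)-|y-x|^2/\tau$. The map $J$ is continuous, and $J(x)=y$ if and only if $2(y-x)/\tau\in\partial^+F(y)$. It has three properties.

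- Always $|J(x)-x|\le\ell\tau/2$ and $F(J(x))-F(x)\ge|J(x)-x|^2/\tau$.
- The open ball of radius $\delta\tau/2$ about a peak is mapped to that peak.
- If $|J(x)|<\rho/2$ and $J(x)$ is not a peak, then $|J(x)-x|\ge\delta\tau/2$. Hence $F(J(x))-F(x)\ge\delta|J(x)-x|/2$.

Let $\mathcal A$ be the set of points whose $J$-orbit stays in $\{|x|<\rho/2\}$ and reaches $x_\tau$. By the second property, $\mathcal A$ is open, and such an orbit meets no other peak. So, for $x\in\mathcal A$,

$$|x-x_\tau|\le\text{length of the orbit}\le\tfrac2\delta\,(F(x_\tau)-F(x))+\ell\tau/2.\tag{10}$$

If also $|x|\le\rho'$ and $\tau$ is small, the orbit stays in $\{|x|\le\rho/4\}$, and its number of steps is bounded independently of $x$. By continuity of $J$, the set $\mathcal A\cap\{|x|\le\rho'\}$ is closed. It contains $x_\tau$, so it is the whole ball. Let $\tau\to0$ in (10). ∎

**Lemma 2** *Let $g:\mathbb R^d\to\mathbb R$ be Lipschitz, with $g(0)=0$, and let $\bar g$ be an averaged blow-up of $g$. Then $\hat\partial\bar g(x_0)\subset\operatorname{conv}_d\partial g(0)$ for every $x_0$.*

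*Proof.* After subtracting a linear function, suppose that $0\in\hat\partial\bar g(x_0)$ and $0\notin\operatorname{conv}_d\partial g(0)$. Let $\ell$ be a Lipschitz constant of $g$. Choose a compact neighbourhood $\Gamma$ of $\partial g(0)$ satisfying (9). Choose $\rho$ with $\hat\partial g(x)\subset\Gamma$ for $|x|<2\rho$.

Take $0<s<\rho$. Consider the gradients of all blow-ups at their points of differentiability within distance $s$ of $x_0$. Their closed convex hull contains $0$. Otherwise all blow-ups, and hence $\bar g$, would decrease at a fixed rate along a segment starting at $x_0$.

By the dichotomy, there are finitely many blow-ups $G_i$ and points $x_i$ with

$$|x_i-x_0|<s,\qquad 0\in\operatorname{int}\operatorname{conv}\{\nabla G_i(x_i)\}.\tag{11}$$

In particular $0\in\operatorname{conv}\partial g(0)$. This set lies in the closed convex hull of the gradients of $g$ in $\{|x|<s\}$. Using the dichotomy again, we find finitely many $x_i'$ with $|x'_i|<s$ and $0\in\operatorname{int}\operatorname{conv}\{\nabla g(x_i')\}$.

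The function $G(h)=\min_i[g(x_i'+h)-g(x_i')]$ has a strict local maximum at $0$. A Fréchet subgradient of a minimum is a Fréchet subgradient of an active term, so Lemma 1 applies. Since $g\le G+2\ell s$, letting $s\to0$ gives $g(h)\le-\delta|h|/2$ for $|h|\le\rho'$. Thus every blow-up, and also $\bar g$, is bounded above by $-\delta|\cdot|/2$. As $0\in\hat\partial\bar g(x_0)$, it follows that $x_0\ne0$.

Now apply Lemma 1, with arbitrarily large radius, to $\min_i[G_i(x_i+h)-G_i(x_i)]$, using (11). At $h=-x_0$ we obtain, for some $i$,

$$0\ge G_i(x_i-x_0)-G_i(x_i)\ge-\ell s+\delta(|x_0|-s)/2.$$

This is false for small $s$. ∎

### 3.2. Proof of Theorem 1: penalization

Introduce a state $x^0$ with $\dot x^0=f_0$ and free endpoints, and add $x^0(t_2)-x^0(t_1)$ to $\varphi$. This preserves E), A) and $d(t)$, and the new adjoint variable equals $-\lambda$. So we assume $f_0=0$. Let $c\ge1$ bound the Jacobians of $f$ and $R$ in $(x,u)$ within distance $4$ of $(x^*(t),u^*(t))$.

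**Lemma 3** *Let (3) hold near $(x,u)\in S(t)$, and let $(\xi,q)\in N_{S(t)}(x,u)$. Then $(\xi,q)=y\,(R_x,R_u)(x,u,t)$ for some $y\in N_C(R(x,u,t))$ with $|y|\le\kappa|q|$.*

*Proof.* By passing to limits, it suffices to treat Fréchet normals. For $(x',u')$ near $(x,u)$, move $u'$ into $U(x',t)$ by means of (3). This gives

$$\xi(x'-x)+q(u'-u)\le\kappa|q|\operatorname{dist}(R(x',u',t),C)+o(|x'-x|+|u'-u|).$$

Apply the chain rule to the function $\kappa|q|\operatorname{dist}(R(\cdot,\cdot,t),C)$. ∎

Put $\Gamma(t,q)=\{\xi:(\xi,q)\in N_{S(t)}(x^*(t),u^*(t))\}$. By Lemma 3, this set is compact, is bounded by $\kappa c|q|$, and lies in a translate of $W(t)$. It suffices to find $\lambda,\psi$ satisfying (6)–(8) and

$$\dot\psi+\psi f_x\in\operatorname{conv}_{\nu(t)}\Gamma(t,\psi f_u)\quad\text{a.e.}\tag{12}$$

Lemma 3 and a measurable selection then give $\eta$ with (4) and (5).

For an integer $N\ge1$, let $T_N$ be the set of $t$ for which (3) holds whenever $|x-x^*(t)|,|u-u^*(t)|\le1/N$. These sets are measurable by the projection theorem, and they increase to a set of full measure.

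Next we choose comparison controls. Take a rational $a\in\mathbb R^m$ and an integer $k\ge1$. Let $E$ be the set of $t$ such that (2) holds for $S(t)$ with $(\bar x,\bar u)=(x^*(t),a)$, and $U(t)$ contains a point within $1/(2k)$ of $a$. This set is measurable for the same reason. Select such a point $w(t)$ measurably. Then $S(t)$ is $2k$-Aubin at $(x^*(t),w(t))$.

List the pairs $(E,w)$ in a sequence, each infinitely often, and intersect the $i$-th set with $T_i$. We obtain sets $E_i\subset T_i$ and bounded controls $w_i$ with

$$U_{\rm Lip}(t)\subset\operatorname{cl}\{w_i(t):\ t\in E_i\}\quad\text{a.e.}$$

Put $\Delta_i=\mathbf 1_{E_i}\,(f(x^*,w_i,t)-f(t))$. By E), $u^*(t)\in U_{\rm Lip}(t)$. Hence (7) follows from

$$\psi(t)\Delta_i(t)\le0\quad\text{a.e., for every }i.\tag{13}$$

Set $E_0=T$ and $w_0=u^*$. Let $S^N(t)=S(t)$ on $T_N$ and $S^N(t)=S_0(t)$ elsewhere. There is $k_N\ge N$ such that $S^N(t)$ is $k_N$-Aubin at $(x^*(t),w_i(t))$ whenever $0\le i\le N$ and $t\in E_i$.

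Multiply $f$ by a smooth compactly supported function of $(x,u)$ that equals $1$ within distance $4$ of all these points. The product $f^N$ has a global Lipschitz constant $c_N\ge1$. Define

$$\sigma_N(u,t)=\min_{0\le i\le N,\ t\in E_i}|u-w_i(t)|,\qquad \gamma_N=32k_Nc_N,\qquad M_N=2(1+k_N)(4c_N+2\gamma_N),$$

$$\pi_N(x,u,t)=M_N\operatorname{dist}((x,u),S^N(t))+\gamma_N\min\{\sigma_N,\sigma_N^2\},$$

$$P_N(x,u)=\operatorname{dist}(p,K)+\int_T\big(|\dot x-f^N(x,u,t)|+\pi_N(x,u,t)\big)\,dt.$$

We consider $P_N$ on $W^{1,1}\times L^1$, with the norm $|x(t_1)|+\|\dot x\|_1+\|u\|_1$. One of two cases occurs.

**Case I.** For every integer $j\ge1$ there is $N\ge j$ such that $(x^*,u^*)$ is not a local minimizer of $\varphi(p)+jP_N$.

**Case II.** There is an integer $L\ge1$ such that $(x^*,u^*)$ is a local minimizer of $\varphi(p)+LP_N$ for every $N\ge L$.

### 3.3. Case I: multipliers with $\lambda=0$

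Let $\ell>0$ be a local Lipschitz constant of $\varphi(p)$ in the above norm, and let $\varepsilon_j=2\ell/j$. Take $j$ large and the corresponding $N$. Arbitrarily near the solution there are pairs $(x',u')$ with $\theta:=\varphi(p^*)-\varphi(p')>jP_N(x',u')$.

Ekeland's principle gives a pair $(x_j,u_j)$, within $\theta/(2\ell)$ of $(x',u')$, which minimizes $P_N+\varepsilon_j\|\cdot-(x_j,u_j)\|$. Then $\varphi(p_j)<\varphi(p^*)$. For fixed $j$ and $N$, this pair can be taken as close to $(x^*,u^*)$ as we wish.

Apply (F4), regarding $u$ as the derivative of an additional state. The adjoint variable of that state vanishes. Denote the other adjoint variable by $\psi_j$. The minimum condition in (F4) gives $|\psi_j|\le1+\varepsilon_j\le2$. Substitute $v=\dot x_j+f^N(x_j,u,t)-f^N(x_j,u_j,t)$ in that condition. We find that $u_j(t)$ minimizes $\Theta(u)+\pi_N(x_j(t),u,t)$, where

$$\Theta(u)=-\psi_jf^N(x_j,u,t)+\varepsilon_j\big(|f^N(x_j,u,t)-f^N(x_j,u_j,t)|+|u-u_j|\big).$$

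The function $\Theta$ is $4c_N$-Lipschitz.

*The mixed constraint holds.* Put $\tau_j=k_N\|x_j-x^*\|_\infty$; we may assume $\tau_j<1/4$. For $i\le N$ and $t\in E_i$ there is $w_i'$ with $(x_j,w_i')\in S^N(t)$ and $|w_i'-w_i|\le\tau_j$. Let $\sigma=\sigma_N(u_j,t)=|u_j-w_i|$. Comparison with $w_i'$ gives

$$\gamma_N\min\{\sigma,\sigma^2\}\le4c_N(\sigma+\tau_j)+\gamma_N\tau_j^2.$$

If $\sigma\ge1/(4k_N)$, the left side is at least $8c_N\sigma$. This is impossible for small $\tau_j$, so $\sigma<1/(4k_N)$.

Let $D=\operatorname{dist}((x_j,u_j),S^N(t))$. Then $D\le1/(2k_N)$, and (2) applies to a nearest point. It gives $u''$ with $(x_j,u'')\in S^N(t)$ and $|u''-u_j|\le(1+k_N)D$. Comparison with $u''$ yields $M_ND\le(4c_N+2\gamma_N)(1+k_N)D$, so $D=0$.

*Nontriviality.* The control $u_j$ is bounded, the mixed constraint holds, and $f^N=f$ near $(x_j,u_j)$. Since $\varphi(p_j)<\varphi(p^*)$, either $p_j\notin K$, or $\dot x_j\ne f(x_j,u_j,t)$ on a set of positive measure. In the first case, the limiting subgradients of $\operatorname{dist}(\cdot,K)$ at $p_j$ are unit vectors. In the second case, $|\psi_j(t)|\ge1-\varepsilon_j$ on that set. In both cases $\|\psi_j\|_\infty\ge(1-\varepsilon_j)/2$.

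*Passage to the limit.* Put $T^j=\{t:\gamma_N(|x_j-x^*|+|u_j-u^*|)\le1/j\}$. Take $(x_j,u_j)$ so close to the solution that

$$\gamma_N\tau_j\le1/j,\qquad (c_N+M_N)\operatorname{meas}(T\setminus T^j)\le2^{-j}.$$

Always $|\dot\psi_j|\le c_N+M_N$. On $T^j$, (F4) and the sum rule show that $\dot\psi_j$ is a convex combination of vectors $\xi-ef_x(x_j,u_j,t)$, where

$$|e-\psi_j|\le\varepsilon_j,\qquad(\xi,q)\in N_{S^N(t)}(x_j,u_j),\qquad|q-ef_u(x_j,u_j,t)|\le\varepsilon_j+2/j.$$

Here $|\xi|\le\max\{\kappa c,k_0\}|q|$. This follows from Lemma 3 on $T_N$, and from (2) for $S_0(t)$ elsewhere.

Thus $\mathbf 1_{T^j}\dot\psi_j$ is uniformly bounded, and the remaining part of $\dot\psi_j$ tends to $0$ in $L^1$. Along a subsequence, $\psi_j\to\psi\not\equiv0$ uniformly and $\dot\psi_j\to\dot\psi$ weakly in $L^1$.

Almost every $t$ belongs to $T^j\cap T_N$ for all large $j$. The normal cone has a closed graph, so Mazur's lemma gives $\dot\psi+\psi f_x\in\operatorname{conv}\Gamma(t,\psi f_u)$. By Carathéodory's theorem, this is (12) with $\nu=d+1$.

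It follows that $|\dot\psi|\le\mathrm{const}\,|\psi|$, which gives (8). The transversality condition in (F4) gives (6) with $\lambda=0$. Finally, $\Theta(u_j)\le\Theta(w_i')+\gamma_N\tau_j^2$ gives (13) in the limit.

### 3.4. Case II: multipliers with $\lambda=1$

A weak limit of multipliers could increase the number of normals. We therefore linearize first, and then construct multipliers that converge in norm.

**Step 1. Linearization.** Fix a free ultrafilter on the positive integers, and write $\operatorname{Lim}$ for the limit in $k$ along it. For bounded sequences in $L^2$, this means the weak limit. Put $B=L\kappa c^2$ and

$$\Phi=\varphi+L\operatorname{dist}(\cdot,K),\qquad\Phi_\infty(e)=\operatorname{Lim}k\,(\Phi(p^*+e/k)-\Phi(p^*)),$$

$$D(t,x,w)=\operatorname{dist}((x^*(t)+x,u^*(t)+w),S(t)),\qquad D_k(t,\xi,v)=kD(t,\xi/k,v/k).$$

A *variation* consists of three objects:

- an arc $z\in W^{1,2}$, with endpoint vector $z_p$;
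- a sequence $(v_k)$ bounded in $L^\infty$, with $\bar v=\operatorname{Lim}v_k$;
- a finite sum $\omega=\sum\theta_i\Delta_i$, where $0\le\theta_i\in L^\infty$.

We claim that every variation satisfies

$$\Phi_\infty(z_p)+L\|\dot z-f_xz-f_u\bar v-\omega\|_1+B\operatorname{Lim}\int_TD_k(t,z,v_k)\,dt\ge0.\tag{14}$$

Take $N\ge L$ exceeding all indices in $\omega$. For large $k$, divide $T$ into $k$ equal intervals $I$. Lyapunov's theorem gives disjoint sets $A_{ik}$ such that, for each $I$,

$$\int_{A_{ik}\cap I}(1,\Delta_i)\,dt=\frac1k\int_I\theta_i\,(1,\Delta_i)\,dt.$$

Replace $A_{ik}$ by $A_{ik}\cap E_i$. Put $A_k=\bigcup_iA_{ik}$ and $\omega_k=k\sum_i\mathbf 1_{A_{ik}}\Delta_i$. Then $\operatorname{meas}A_k=O(1/k)$, and the primitives of $\omega_k-\omega$ tend to zero uniformly. The arcs

$$z_k(t)=z(t)+\int_{t_1}^t\big(f_u(v_k-\bar v)+\omega_k-\omega\big)\,ds$$

are bounded in $W^{1,1}$, and $\operatorname{Lim}\|z_k-z\|_\infty=0$.

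Let $x_k=x^*+z_k/k$. By (2) and (3), there is a measurable $u_k$ with $(x_k,u_k)\in S^N(t)$ and

$$\begin{aligned}|u_k-w_i|&=O(1/k)&&\text{on }A_{ik},\\ |k(u_k-u^*)-v_k|&\le\kappa c\,D_k(t,z_k,v_k)&&\text{on }T_N\setminus A_k,\\ |k(u_k-u^*)|&\le k_0|z_k|&&\text{on }T\setminus T_N.\end{aligned}$$

Then $(x_k,u_k)\to(x^*,u^*)$ and $\pi_N(x_k,u_k,t)=O(k^{-2})$. On $A_k$, the function $k(\dot x_k-f(x_k,u_k,t))$ equals $\dot z+O(1)$. Off $A_k$ it equals

$$(\dot z-f_xz_k-f_u\bar v-\omega)+f_u\,(v_k-k(u_k-u^*))+o(1),$$

uniformly in $t$. Multiply the inequality of Case II by $k$ and take $\operatorname{Lim}$. We obtain (14) with an error of at most

$$Lc\,\big(\sup_k\|v_k\|_\infty+k_0\|z\|_\infty\big)\operatorname{meas}(T\setminus T_N).$$

Letting $N\to\infty$ proves (14).

**Step 2. Value functions.** Let $\Pi(t)$ be the orthogonal projection onto $W(t)$. Since $W(t)^\perp=\{\xi:R_x\xi\in\operatorname{im}R_u\}$, there is a measurable matrix $Q(t)$ with $R_x(I-\Pi)=R_uQ$. By Lemma 3,

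$$\xi(I-\Pi)=qQ\qquad\text{for all }(\xi,q)\in N_{S(t)}(x^*(t),u^*(t)).\tag{15}$$

The set $\partial D(t,0,0)$ consists of such normals. Hence the mean value theorem gives, for a.a. $t$,

$$D(t,x,w)-D(t,\Pi x,w+Qx)=o(|x|+|w|).\tag{16}$$

For $0\le\varepsilon\le1$ put $\varepsilon(t)=\varepsilon/(1+|Q(t)|)$ and

$$\ell^\varepsilon_k(t,\xi,v)=BD_k(t,\xi,v)+\varepsilon(t)\,(|\Pi\xi|+|v+Q\xi|).$$

For $y=(a,b,e)$ in the Hilbert space $L^2(T;\mathbb R^n)\times L^2(T;\mathbb R^n)\times\mathbb R^{2n}$, let $V_\varepsilon(y)$ be the infimum, over all variations, of

$$\Phi_\infty(z_p+e)+L\|\dot z-f_xz-f_u\bar v-\omega+b\|_1+\operatorname{Lim}\int_T\ell_k^\varepsilon(t,z+a,v_k)\,dt.\tag{17}$$

By (14), these functions are finite and globally Lipschitz. Also $V_\varepsilon\downarrow V_0$ pointwise as $\varepsilon\downarrow0$.

By (F3), there are $y_0$, $Z$ and $\sigma_0>0$ with

$$V_0(y_0+y)\ge V_0(y_0)+\langle Z,y\rangle-\sigma_0\|y\|^2.$$

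For a globally Lipschitz function, such an inequality holds for all $y$ once the constant is enlarged. The function

$$V_\varepsilon(y_0+y)-V_0(y_0)-\langle Z,y\rangle+2\sigma_0\|y\|^2$$

is at least $\sigma_0\|y\|^2$, and its value at $0$ tends to $0$ with $\varepsilon$. Perturb it as in (F3) by a functional of norm at most $\varepsilon$. The resulting minimizers tend to $0$. Therefore each $V_\varepsilon$ with small $\varepsilon>0$ has, at some point $y_\varepsilon$, a proximal subgradient $Z_\varepsilon$, and

$$\|Z_\varepsilon-Z\|\to0\quad\text{as }\varepsilon\to0.\tag{18}$$

In Steps 3–5 we fix $\varepsilon>0$ and write $V=V_\varepsilon$, $\ell_k=\ell_k^\varepsilon$, $y_\varepsilon=(a_\varepsilon,b_\varepsilon,e_\varepsilon)$ and $Z_\varepsilon=(\zeta,\psi,\mu)$.

**Step 3. Adjoint equation, maximum condition and transversality.** The function $V$ is $L$-Lipschitz in $b$ for the $L^1$ norm, so $|\psi|\le L$. Adding $\theta_i\Delta_i$ to $b$ does not increase $V$. Hence $\psi$ satisfies (13), and therefore (7).

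Replacing $z$ by $z-h$ shows that $V$ is invariant under translation by $(h,\dot h-f_xh,h_p)$, for every $h\in W^{1,2}$. So $Z_\varepsilon$ annihilates these vectors. This means that $\psi$ is absolutely continuous and

$$\dot\psi+\psi f_x=\zeta,\qquad(\psi(t_1),-\psi(t_2))=\mu.\tag{19}$$

Given $b$, solve $\dot h-f_xh=b$ with $h(t_1)=0$. Then $\|h\|_\infty\le\mathrm{const}\,\|b\|_1$. Apply the proximal inequality to $(a-h,0,e-h_p)$ and use the invariance. For some $\sigma>0$ and all $y=(a,b,e)$, we get

$$V(y_\varepsilon+y)\ge V(y_\varepsilon)+\langle Z_\varepsilon,y\rangle-\sigma\big(\|a\|_2^2+\|b\|_1^2+|e|^2\big).\tag{20}$$

The $L^1$ norm of $b$ here will be essential in Step 5.

Choose variations $(z^l,(v^l_k),\omega^l)$ that attain $V(y_\varepsilon)$ up to errors $\delta_l\in(0,1)$, with $\delta_l\to0$. Put $e^l=z^l_p+e_\varepsilon$. By (20),

$$\Phi_\infty(e^l+e)\ge\Phi_\infty(e^l)+\mu e-\sigma|e|^2-\delta_l\quad\text{for all }e.$$

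The function $\Phi_\infty$ is a blow-up of $\Phi(p^*+\cdot)-\Phi(p^*)$. So (F2) gives $\mu\in\partial\Phi(p^*)$, and (6) holds with $\lambda=1$.

**Step 4. Elimination of the control.** Put $q=\psi f_u$, so that $|q|\le Lc$. By E), all points of $U(t)$ near $u^*(t)$ belong to $U_{\rm Lip}(t)$. For small $w$, take $u'\in U(t)$ with $|u'-u^*-w|\le\kappa cD(t,0,w)$. Condition (7) at $u'$ gives

$$BD(t,0,w)-qw\ge-o(|w|).\tag{21}$$

For $x\in W(t)$ define

$$F(t,x,w)=BD(t,x,w)+\varepsilon(t)(|x|+|w|)-qw,\qquad g(t,x)=\min_{|w|\le\beta|x|}F(t,x,w),$$

where $\beta=\beta(t)=4(B+1)/\varepsilon(t)$.

By (21), there is $\rho=\rho(t)>0$ with $F(t,0,w)\ge\varepsilon(t)|w|/2$ for $|w|\le\rho$. The function $F$ is $(B+1)$-Lipschitz in $x$. Thus $F(t,x,w)>F(t,x,0)$ when $\beta|x|<|w|\le\rho$, and

$$g(t,x)=\min_{|w|\le\rho}F(t,x,w)\qquad\text{if }\beta|x|<\rho.\tag{22}$$

The minimizers in (22) are interior and tend to $0$ with $x$. Hence $\xi'\in\partial g(t,0)$ implies $(\xi',0)\in\partial F(t,0,0)$, with subdifferentials taken on $W(t)$ and $W(t)\times\mathbb R^m$.

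The sum rule now gives $(\xi,q')\in N_{S(t)}(x^*(t),u^*(t))$ with $|\xi'-\xi\Pi|\le\varepsilon(t)$ and $|q'-q|\le\varepsilon(t)$. By (15), $|qQ+\xi'-\xi|\le\varepsilon$. We have shown that

$$qQ+\partial g(t,0)\subset\Gamma_\varepsilon(t,q),\tag{23}$$

where $\Gamma_\varepsilon(t,q)$ is the closed $\varepsilon$-neighbourhood of $\bigcup_{|q'-q|\le\varepsilon}\Gamma(t,q')$. This set is compact.

Fix a measurable set $T'$ on which $Q$ is bounded. Countably many such sets cover $T$. On $T'$, the functions

$$g_k(t,\xi)=qQ\xi+k\,g(t,\Pi\xi/k),\qquad\xi\in\mathbb R^n,$$

have a common Lipschitz constant in $\xi$. Put $\bar g(\cdot,\xi)=\operatorname{Lim}g_k(\cdot,\xi)$ for rational $\xi$, and extend by continuity. Approximation by simple functions shows that $\operatorname{Lim}g_k(\cdot,\xi(\cdot))=\bar g(\cdot,\xi(\cdot))$ for all $\xi(\cdot)\in L^2$.

For a.a. $t\in T'$ and all finite families of rational $c_i,\xi_i$,

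$$\sum_i c_i\,\bar g(t,\xi_i)\le\limsup_k\sum_i c_i\,g_k(t,\xi_i).$$

By the Arzelà–Ascoli and separation theorems, $\bar g(t,\xi)=qQ\xi+G_t(\Pi\xi)$, where $G_t$ is an averaged blow-up of $g(t,\cdot)$ on $W(t)$. Lemma 2 and (23) give, with $\nu(t)=\max\{1,d(t)\}$,

$$\hat\partial\bar g(t,\xi)\subset\operatorname{conv}_{\nu(t)}\Gamma_\varepsilon(t,q(t))\qquad\text{for all }\xi.\tag{24}$$

When $d(t)=0$, this follows directly from (23).

**Step 5. Localization in time.** Put $\xi^l=z^l+a_\varepsilon$. On $T'$ define

$$r_l(t)=\max_a\big[\bar g(t,\xi^l)+\zeta a-\sigma|a|^2-\bar g(t,\xi^l+a)\big]\ge0.$$

Let $a^l(t)$ be a measurable maximizer. Then $\sigma|a^l|\le|\zeta|+\mathrm{const}$, and $r_l$ is integrable.

Along the chosen variations, the $\varepsilon$-term of (17) is at most $V(y_\varepsilon)+1-V_0(y_\varepsilon)$. Therefore the functions

$$m_l=\beta|\Pi\xi^l|+(\beta+|Q|)|a^l|+|\bar v^l+Q\xi^l|$$

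are bounded in $L^1(T')$.

Let $A\subset T'$ be a measurable set on which $\xi^l$ and $a^l$ are bounded. On $A$, choose a measurable $\tilde w_k$ such that $\tilde w_k/k$ attains the minimum defining $g(t,\Pi(\xi^l+a^l)/k)$. Put $v_k'=\tilde w_k-Q(\xi^l+a^l)$ on $A$ and $v'_k=v_k^l$ elsewhere. Let

$$a=\mathbf 1_Aa^l,\qquad b=f_u(\bar v'-\bar v^l).$$

Then $\|b\|_1\le c\int_Am_l\,dt$.

Use the variation $(z^l,(v'_k),\omega^l)$ at the point $y_\varepsilon+(a,b,0)$. The first two terms of (17) do not change. On $A$, relations (16) and (22) give

$$\ell_k(t,\xi^l+a,v_k')-qv_k'=g_k(t,\xi^l+a)+o(1),$$

$$\ell_k(t,\xi^l,v^l_k)-qv^l_k\ge g_k(t,\xi^l)+o(1).$$

Here the terms $o(1)$ are bounded and tend to zero almost everywhere as $k\to\infty$. Consequently,

$$V(y_\varepsilon+(a,b,0))-V(y_\varepsilon)-\int_T\psi b\,dt\le\delta_l+\int_A\big[\bar g(t,\xi^l+a)-\bar g(t,\xi^l)\big]dt.$$

Together with (20), this gives

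$$\int_Ar_l\,dt\le\delta_l+\sigma c^2\Big(\int_Am_l\,dt\Big)^2.$$

By monotone convergence, this holds for every measurable $A\subset T'$. By Lyapunov's theorem, choose $A$ carrying the fraction $\sqrt{\delta_l}$ of both integrals. Then $\int_{T'}r_l\,dt=O(\sqrt{\delta_l})$.

Along a subsequence, $r_l(t)\to0$ almost everywhere on $T'$. By (F2) and (24), and since $T'$ was arbitrary,

$$\zeta(t)\in\operatorname{conv}_{\nu(t)}\Gamma_\varepsilon(t,\psi(t)f_u(t))\quad\text{for a.a. }t\in T.\tag{25}$$

**Step 6. The limit $\varepsilon\to0$.** By (18) and (19), the arcs $\psi$ converge in $W^{1,2}$. Along a sequence, the functions $\zeta$ converge almost everywhere. Conditions (6) and (7) pass to the limit.

In (25) the number of terms is fixed at each $t$, the terms are bounded, and the normal cone is closed. So the limit satisfies (12) with $\nu=\max\{1,d\}$. Since $\lambda=1$, condition (8) holds. Theorem 1 is proved. ∎

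### 3.5. Proof of Theorem 2

We construct a Lipschitz function whose gradient moves along a closed curve as the scale changes. The phase of this motion depends on the point of a Cantor set.

**The function.** Put $b=2d$ and $\delta=1/(8d)$, and let $e_1,\dots,e_d$ be the standard basis. Define a $d$-periodic $C^1$ curve by

$$\gamma(\theta)=\sin^2(\pi\theta)\,e_i-b^{-1}(1,\dots,1),\qquad i-1\le\theta\le i.$$

Then $|\gamma'|\le\pi$, and

$$\sum_{l=0}^{b-1}\gamma(\theta+l/2)=0\qquad\text{for all }\theta.\tag{26}$$

At least $d-1$ coordinates of $\gamma(\theta)$ equal $-1/b$. So any convex combination of $d-1$ points within $2\delta$ of the curve has a negative coordinate.

Take $s=b^{-n_1}$, where the integer $n_1$ is large. Then there is a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,2bs]$, $\chi=0$ on $[1/4,\infty)$ and $|\rho\chi'(\rho)|\le\delta/(\pi d)$.

For a word $\alpha=(\alpha_1,\dots,\alpha_k)$ with letters in $\{0,\dots,b-1\}$, put $y_\alpha=\sum_j\alpha_js^je_1$ and $\theta_\alpha=\frac12\sum_j\alpha_j$. Let $\alpha^-$ be $\alpha$ without its last letter. For nonempty $\alpha$ define

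$$g_\alpha(x)=\Big\langle\gamma\big(\theta_{\alpha^-}+\tfrac{\alpha_k}2\chi(|x-y_\alpha|/s^k)\big)-\gamma(\theta_{\alpha^-}),\ x-y_\alpha\Big\rangle,$$

and put $G(x)=\langle\gamma(0),x\rangle+\sum_\alpha g_\alpha(x)$.

The term $g_\alpha$ is supported in the ball of radius $s^k/4$ about $y_\alpha$. For words of equal length these balls are disjoint. The balls of all proper extensions of $\alpha$ lie in $B_\alpha=\{|x-y_\alpha|\le2bs^{k+1}\}$.

By induction, the partial sum over lengths at most $k$ has gradient $\gamma(\theta_\alpha)$ on $B_\alpha$, and its gradient is everywhere within $\delta$ of the curve. The series converges uniformly. By (F1), the limiting subgradients of $G$ are also within $\delta$ of the curve.

Let $\mathcal Z$ be the set of infinite sums $\sum_j\alpha_js^je_1$, and put $g=G+\delta\operatorname{dist}(\cdot,\mathcal Z)$. This function has a Lipschitz constant $\ell$, and

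$$0\notin\operatorname{conv}_{d-1}\partial g(x)\qquad\text{for all }x.\tag{27}$$

**An averaging inequality.** Let $k\ge2$ and $s^{k+1}<|x|\le s^k$. Fix $\alpha_1,\dots,\alpha_{k-2}$, and let the other letters be independent and uniformly distributed. We claim that $y=\sum_j\alpha_js^je_1$ satisfies

$$\mathbb E\,[g(y+x)-g(y)]\ge c_0|x|,\qquad c_0=\delta/(2b^2).\tag{28}$$

Let $\alpha$ be the prefix of length $k-1$. Both $y$ and $y+x$ lie in $B_\alpha$. On this ball, $G(y_\alpha+z)$ is the sum of a constant, of $\langle\gamma(\theta_\alpha),z\rangle$, and of the terms of the extensions of $\alpha$. Each of these terms is a difference of expressions $\langle\gamma(\theta_\alpha+\theta'),z'\rangle$, where $\theta',z'$ do not depend on $\alpha$. The vector $y-y_\alpha$ does not depend on $\alpha$ either. By (26), the average of $G(y+x)-G(y)$ over $\alpha_{k-1}$ is zero.

Suppose that $\langle x,e_1\rangle\ge0$. With probability $b^{-2}$ we have $\alpha_k=\alpha_{k+1}=b-1$. Then the points of $\mathcal Z$ with prefix $\alpha$ lie on the ray $\{y+\rho e_1:\rho\le bs^{k+2}\}$. The other points of $\mathcal Z$ are at distance at least $s^{k-1}/2$ from $y$. Hence $\operatorname{dist}(y+x,\mathcal Z)\ge|x|/2$. If $\langle x,e_1\rangle<0$, use $\alpha_k=\alpha_{k+1}=0$ instead. This proves (28).

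**The problem.** Put $\beta=\min\{1,c_0/\ell\}$, and choose an integer $n_0$ with $b^{-n_0}\le\beta s^2/(2b)$. Let $\alpha_j(t)$ be the digit in position $n_0+jn_1$ of the base $b$ expansion of $t$. Put $y(t)=\sum_j\alpha_j(t)s^je_1$. On $T=[0,s^2]$, with $u=(v,w)\in\mathbb R^d\times\mathbb R$, consider

$$\int_Tw\,dt\to\min,\qquad\dot x_i=\tfrac1d\sin v_i,\qquad x(0)=0,\qquad(x+y(t),w)\in C:=\operatorname{epi}g.$$

At a point $(x,g(x))$, the normals to $C$ are the vectors $\rho(\xi,-1)$ with $\rho\ge0$ and $\xi\in\partial g(x)$. So every feasible point is regular with modulus $(1+\ell^2)^{-1/2}$. Also $d(t)\equiv d$.

We show that $x^*=0$, $v^*=0$, $w^*=g(y(t))$ is optimal. An admissible arc is $1$-Lipschitz and satisfies $|x|\le s^2$. Up to a null set, $\{t:x(t)\ne0\}$ is the disjoint union of the maximal $b$-adic intervals $I\subset T$ with $|I|\le\beta\inf_I|x|$. None of them equals $T$, since $x(0)=0$.

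Fix $t_I\in I$, and take $k\ge2$ with $s^{k+1}<|x(t_I)|\le s^k$. By maximality, $b|I|>\beta(|x(t_I)|-b|I|)$. Thus

$$|I|>\beta s^{k+1}/(2b)\ge b^{-n_0}s^{k-1}.$$

So on $I$ the digits $\alpha_j(t)$ with $j\ge k-1$ are uniformly distributed, and they are independent of each other and of the earlier digits. By (28),

$$\int_I\big[g(y(t)+x(t))-g(y(t))\big]dt\ge|I|\,(c_0-\ell\beta)\,|x(t_I)|\ge0.$$

Summation over $I$ proves optimality.

The $v$-component of $H_u=\eta R_u$ gives $\psi=0$, so $\lambda>0$ by (8). The $w$-component and (5) give $\eta=(0,-\lambda)$. A representation of this vector by fewer than $d$ normals would contradict (27). ∎

## 4. Concluding remarks

1. With regularity understood as in Note 1, Theorem 1 strengthens Theorem 2 of [1] in three ways. The properness Condition P) is dropped. The multipliers do not depend on a parameter $\varepsilon$, and the maximum is taken over a set containing $\operatorname{cl}U_{\rm reg}(t)$ rather than over $\operatorname{cl}U^\varepsilon_{\rm reg}(t)$; for convex $C$ this was known from [1, 2]. Finally, $\eta\in\operatorname{conv}N_C$ is replaced by (4).

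2. The closest general results on mixed constraints are those of Clarke and de Pinho [7], under a bounded slope condition, and of Li and Ye [8], under calmness. Both rest on [4]. For differential inclusions, Ioffe [9] extended the maximum condition to all velocities with the Aubin property. In these works the adjoint inclusion contains a convex hull. Its sharpest form, the partially convexified Euler inclusion, yields $d+1$ normals by Carathéodory's theorem. Condition (7) and Case I adapt this known technique. To our knowledge, the bound $\max\{1,d\}$, Lemma 2 and Theorem 2 are new. Note 2 shows that the bound is strictly stronger than the partially convexified inclusion.

3. Multipliers without convexification are known for special constraints. Guo and Ye [10] obtain them for mixed complementarity constraints under a linear independence condition. Harder and Wachsmuth [11] obtain them for a class of complementarity problems in Lebesgue spaces. The convexifying effect of weak limits on pointwise normals is studied in [12]. Corollary 1 requires no special structure of $C$.

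4. Several ideas in the proof are borrowed. The alternative between an exact penalty and an abnormal limit follows Ioffe [9]. Obtaining adjoint arcs from proximal subgradients of a value function on $L^2$ goes back to Clarke [13]. Lemma 2 resembles Fenchel's theorem that $d$ points suffice for connected sets, see [14]. It does not follow from that theorem, since $\operatorname{conv}_d\partial g(0)$ may be smaller than $\operatorname{conv}\partial g(0)$, as in Note 2.

5. For $\lambda=0$ we have proved only the bound $d+1$. We do not know whether it can be lowered for an arbitrary closed set $K$.
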